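# The exact price of many worlds: Minimax prediction with contextual tree experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the game of online binary prediction against the tree experts of order $d$, for every $d$. Write $K=2^d$. For a known horizon $T$, we give an optimal adversary and a formula for the minimax regret. The regret is asymptotic to $\frac12\sqrt T$ times the mean length of a standard Gaussian vector in $\mathbb R^K$. For an unknown horizon, the best guarantee proportional to $\sqrt T$ is $\frac12\gamma_K\sqrt T$, where $\gamma_K=\sqrt K+0.312\ldots+o(1)$ solves an explicit equation. Our algorithm attains this guarantee with no additive term. It also has the optimal small-loss constant, and regret $O(K/\alpha)$ with high probability on data with margin $\alpha$. Adapting to stochasticity therefore costs nothing in the worst case. Adapting to the order does have a cost, but only in lower-order terms.

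## 1 Introduction

In online supervised learning, a forecaster sees a context, predicts a label, and is then told the truth. A *tree expert of order $d$* predicts with a fixed function of the last $d$ bits of the context. Muthukumar, Ray, Sahai and Bartlett [MRSB18] asked for one forecaster that competes with these experts without knowing the horizon, the order, or whether the data are stochastic. Theirs has regret $O(2^d\sqrt T)$ on all sequences and constant regret, $O(4^d\,dD\ln D)$ for contexts of length $D$, on stochastic ones. From their simulations they suggest that the price of robustness is small.

We ask what these prices are exactly. *What is the least regret that can be guaranteed against tree experts of order $d$? Must a forecaster give up any of that guarantee to obtain constant regret on stochastic data, or to learn the order?*

The problem looks like $K=2^d$ separate games with two experts, one for each context. But the games share a single budget of rounds, and the adversary decides where to spend it after seeing how each game is going. Playing every context optimally on its own turns out to lose a factor that tends to $1.307$ when the horizon is unknown.

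**Our contributions.** The formal statements are Theorems 1–3.

**Main theorem (informal):** *Against tree experts of order $d$, the optimal coefficient of $\frac12\sqrt T$ is $\sqrt2\,\Gamma(\frac{K+1}2)/\Gamma(\frac K2)$ when the horizon is known. When it is unknown, the optimal coefficient is the positive solution $\gamma_K$ of*
$$\int_0^\infty\Big(e^{-\theta^2/2}\cosh^K(\gamma\theta/K)-1\Big)\frac{d\theta}{\theta^2}=0 .$$
*A forecaster can attain $\gamma_K$ exactly and still have constant regret on stochastic data. No forecaster attains it exactly for two different orders. However, one forecaster is within a factor $1+O(2^{-d/2}\ln(d+2))$ of optimal at every order $d$, in both worlds.*

**Related work.** Prediction from finite contexts was studied in [FMG92, HS97]. For known $T$, standard arguments place the coefficient of $\frac12\sqrt T$ between $\sqrt{2K/\pi}$ (present all contexts equally often) and $\sqrt K$ (gradient descent [Zin03]). Second-order quantile algorithms [LS15, KvE15], analysed as in [KGvE16], reach the rates $\sqrt{KT}$ and $K/\alpha$ up to constant factors and iterated logarithms.

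Exact solutions with arbitrary experts have been found one case at a time. Cover [Cov65] treated two experts. Three, four and five experts were treated, under fixed or geometric horizons, in [GPS16, ABG17, BEZ20, CD26]. Theorem 1 contains Cover's result as $d=0$. For $d=1$, our adversary is the "comb" of [GPS16], and our constant agrees with the four-expert value $\sqrt{\pi T/8}$ of [BEZ20]. We know of no earlier solution for $d\ge2$. The history-dependent experts of [CD20] give a different game, because their contexts are determined by the past labels.

The closest work is by Harvey, Liaw, Perkins and Randhawa [HLPR20]. They showed that the optimal regret for two experts and an unknown horizon is $\frac12\gamma_1\sqrt T$, with $\gamma_1\approx1.307$. One copy of their algorithm per context gives $\frac12\gamma_1\sqrt{KT}$. Our potential is their hypergeometric potential averaged over all tree experts, and our lower bound follows their plan of stopping at a square-root boundary. The new ingredient is a schedule of contexts that makes this average tight for every $K$.

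Several other ideas are borrowed. Integrating exponential martingales goes back to Robbins and Siegmund [RS70], and appears with an improper prior in [KvE15]. Skipping updates after clipping resembles the constraint reductions of [CO18, Cut20]. A clock that advances only when necessary is used in [FHPQW26].

## 2 Problem statement

In round $t$ the forecaster sees $X_t\in\{0,1\}^D$, chooses $p_t\in[-1,1]$, and then sees $Y_t\in\{-1,1\}$. The number $p_t$ is the mean of its randomized guess, so its expected $0$–$1$ loss is $(1-p_tY_t)/2$.

Fix $d\le D$ and $K=2^d$. We identify the last $d$ bits $X_t(d)$ with an element of $\{1,\dots,K\}$, and the tree experts of order $d$ with $\mathcal F_d=\{-1,1\}^K$. Writing $e_x$ for the unit vectors, put
$$S_t=\sum_{s\le t}Y_s\,e_{X_s(d)},\qquad W_t=\sum_{s\le t}p_sY_s .$$
We call $|S_t(x)|$ the *gap* of context $x$. Round $t$ is a *tie* if $S_{t-1}(X_t(d))=0$. The regrets to an expert $f$ and to the best expert are
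$$R_T(f)=\tfrac12\big(\langle f,S_T\rangle-W_T\big),\qquad R_{T,d}=\tfrac12\big(\|S_T\|_1-W_T\big).\tag{1}$$
Let $L^*_T\le T/2$ be the loss of the best expert. Let $\mathcal V_T(K)$ be the minimum over forecasters of the maximum of $R_{T,d}$ over sequences.

### 2.1 Adaptive regret minimization and ContextTreeReserve$(d)$

**Definition 1.** Set $\Phi(0,0)=0$, and for $v>0$ and $u\in\mathbb R^K$ set
$$\Phi(v,u)=\int_0^\infty\Big(e^{-\theta^2v/2}\prod_{x=1}^K\cosh(\theta u_x)-1\Big)\frac{d\theta}{\theta^2}.$$
The function $F(c)=\Phi(1,c\mathbf 1)$ increases strictly on $[0,\infty)$, from $-\sqrt{\pi/2}$ to $\infty$. Let $c_K$ be its zero, and define
$$\gamma_K=Kc_K,\qquad b_K=\frac{F'(c_K)}K=\int_0^\infty e^{-\theta^2/2}\tanh(c_K\theta)\cosh^K(c_K\theta)\,\frac{d\theta}\theta .$$

**Definition 2.** The algorithm ContextTreeReserve$(d)$ keeps a clock $v$, a working vector $u\in\mathbb Z^K$ and a reserve $r\in\mathbb Z^K$, all initially zero. In round $t$, let $x=X_t(d)$.

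1. If $r_x\ne0$, predict $p_t=\operatorname{sign}(r_x)$. Then add $Y_t$ to $r_x$.
2. If $r_x=0$, compute
$$q=\frac{\Phi(v+1,u+e_x)-\Phi(v+1,u-e_x)}{2b_K}$$
and let $p_t$ be $q$ clipped to $[-1,1]$.
   - If $p_t=Y_t$, set $r_x=Y_t$. We call this a *deposit*.
   - Otherwise add $Y_t$ to $u_x$ and add $1$ to $v$. We call this an *update*.

The greedy algorithm Follow-the-Context-Leader$(d)$ predicts $\operatorname{sign}S_{t-1}(X_t(d))$, with $\operatorname{sign}0=0$. To learn the order, we combine both kinds of algorithm by variance-tuned exponential weights [CMS07], with a prior on orders as in [MRSB18].

**Definition 3.** The algorithm ManyWorlds$(D)$ runs ContextTreeReserve$(h)$ and Follow-the-Context-Leader$(h)$ for all $h\le D$. Both algorithms of order $h$ get prior probability proportional to $1/(2(h+1)(h+2))$. In round $t$ it averages their predictions with weights
$$w_{t,i}\propto\pi_i\,e^{-\eta_tL_{t-1,i}},\qquad \eta_t=(1+Q_{t-1})^{-1/2}.$$
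Here $\pi$ is the prior, $\ell_{t,i}$ is the loss of algorithm $i$ in round $t$, $L_{t,i}=\sum_{s\le t}\ell_{s,i}$, and $Q_t=\sum_{s\le t}\operatorname{Var}_{i\sim w_s}(\ell_{s,i})$.

### 2.2 Generative assumptions on the data

**Definition 4.** Random data satisfy the *$d$th-order margin condition* with parameter $\alpha\in(0,1)$ if some $f^*\in\mathcal F_d$ has
$$\mathbb E\big[f^*(X_t(d))\,Y_t\ \big|\ X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t\big]\ge\alpha\quad\text{for all }t.$$

This includes the i.i.d. condition of [MRSB18] for any $\alpha\le2\beta^*-1$. It also allows contexts that depend arbitrarily on the past.

## 3 Main results

Take $K+1$ independent simple random walks started at zero, and let $\tau_m^{(i)}$ be the first time that walk $i$ reaches $\pm m$. Put
$$\mu_K=\sqrt2\,\frac{\Gamma((K+1)/2)}{\Gamma(K/2)},$$
which is the mean Euclidean length of a standard Gaussian vector in $\mathbb R^K$.

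**Theorem 1 (known horizon).** *For every $T\geq1$, an optimal adversary presents a context of smallest gap and labels it with a fair coin. The minimax regret is*
$$\mathcal V_T(K)=\frac12\sum_{m=0}^\infty\sum_{j=1}^K\Pr\Big[\sum_{i=1}^j\tau^{(i)}_{m+1}+\sum_{i=j+1}^{K+1}\tau^{(i)}_m\le T\Big],\tag{2}$$
*and it satisfies*
$$\big|2\mathcal V_T(K)-\mu_K\sqrt T\big|\le K+2\sqrt K\,T^{1/4}.\tag{3}$$

The next theorem is our main result.

**Theorem 2 (unknown horizon, unknown world).**

1. *On every sequence and for every $T$, ContextTreeReserve$(d)$ satisfies*
$$R_{T,d}\le\frac{\gamma_K}2\sqrt T\qquad\text{and}\qquad R_{T,d}\le\gamma_K\sqrt{L_T^*/2}+3K .$$
2. *Under the $d$th-order margin condition, the same algorithm satisfies, with probability at least $1-\epsilon$,*
$$\sup_TR_{T,d}\le\frac{5K+\sqrt{K\ln(1/\epsilon)}}{\alpha}.$$
3. *Suppose a forecaster has constants $C$ and $(\lambda_f)_{f\in\mathcal F_d}$ such that $2R_T(f)\le\lambda_f\sqrt T+C$ for all $f$, all $T$ and all sequences. Then*
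$$2^{-K}\sum_{f\in\mathcal F_d}\lambda_f\ge\gamma_K .$$

Since $L_T^*\le T/2$, part 3 shows that $\gamma_K$ cannot be reduced in either bound of part 1, whatever additive constant is allowed. The proofs of Theorems 1 and 2 apply to any number $K$ of contexts.

**Proposition 1.** *For all $K$, $\sqrt K<\gamma_K\le\sqrt{2K}$. As $K\to\infty$, $\gamma_K-\sqrt K$ converges to the unique zero $\kappa$ of*
$$G(a)=\int_0^\infty\big(e^{az^2-z^4/12}-1\big)\frac{dz}{z^2}.$$

Numerically $\kappa\approx0.312$. Since $\mu_K-\sqrt K\to0$, not knowing the horizon costs about $0.156\sqrt T$ at all large orders.

Finally we remove knowledge of the order. Let $\omega_d=2+\ln\big(2(d+1)(d+2)\big)$.

**Theorem 3 (unknown order).**

1. *On every sequence, for every $T\ge 1$ and every $d\le D$, ManyWorlds$(D)$ satisfies*
$$R_{T,d}\le\tfrac12(\gamma_{2^d}+3\omega_d)\sqrt T .$$
2. *Under the $d$th-order margin condition it satisfies, for every $T$,*
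$$\mathbb ER_{T,d}\le\frac{(2^{d/2}+2\omega_d)^2}{2\alpha}.$$
3. *For any forecaster, even one that knows $d$ and $\alpha$, the supremum of $\mathbb ER_{T,d}$ over i.i.d. data satisfying the condition has lower limit at least $2^d/(2\alpha)$ as $T\to\infty$.*
4. *No forecaster guarantees $R_{T,d}\le\frac12\gamma_{2^d}\sqrt T+O(1)$ for two different orders $d$.*

## 4 Proof sketch

Against fair labels, every forecaster has expected regret equal to half the expected number of ties. The adversary therefore faces a scheduling problem, and an interchange argument shows that it should always present a smallest gap. Its schedule raises all gaps to $1$, then all to $2$, and so on. Reversing time turns each tie into a hitting time of one additional walk, which explains the $K+1$ walks in (2).

For an unknown horizon, the potential $\Phi$ is a supermartingale under fair labels, whichever contexts are presented. It is also convex, so its tangent plane gives
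$$\Phi(v,u)\ge b_K\big(\|u\|_1-\gamma_K\sqrt v\big).$$
This yields the upper bound. Equality requires all $K$ gaps to equal $c_K\sqrt v$ at once, so one might expect the bound to be loose. However, the schedule above makes all gaps equal at the end of every stage. The adversary stops when this common gap reaches almost $c_K\sqrt t$, and so loses almost nothing to the tangent inequality.

The reserve supplies the adaptivity. While a context has a nonzero reserve, following its sign changes $W_t$ and $\|r\|_1$ by the same amount, and the clock can stand still. Under the margin condition, a deposit of the correct sign has a fixed chance of never being used up. The clock then stops for good after $O(K/\alpha^2)$ updates.

Appendix A gives the complete proofs.

## 5 Numerical illustration

The table lists coefficients of $\frac12\sqrt T$. The values of $\gamma_K$ come from the series in Appendix B. No proof relies on these decimals.

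| $d$ | Equal visits, $\sqrt{2K/\pi}$ | **Known horizon, $\mu_K$** | $\sqrt K$ | **Unknown horizon, $\gamma_K$** | Separate games, $\gamma_1\sqrt K$ |
|---|---|---|---|---|---|
| 0 | 0.798 | **0.798** | 1.000 | **1.307** | 1.307 |
| 1 | 1.128 | **1.253** | 1.414 | **1.724** | 1.848 |
| 2 | 1.596 | **1.880** | 2.000 | **2.311** | 2.614 |
| 3 | 2.257 | **2.742** | 2.828 | **3.140** | 3.697 |

In every row, $\gamma_K-\sqrt K$ already rounds to $0.31$.

## 6 Discussion

**Summary of contributions.** We determined the minimax regret against tree experts of every order, with and without a known horizon. The three kinds of adaptivity have different worst-case prices. Adapting to stochasticity is free. Adapting to the horizon costs about $0.156\sqrt T$ at large orders. Adapting to the order cannot be free, and costs at most $O(\ln(d+2))\sqrt T$.

**Future directions.** We have not determined the exact price of learning the order, and the logarithm may be unnecessary. We also do not know the best stochastic constant compatible with the exact worst-case constant $\gamma_K$. Larger label alphabets would need a new scheduling argument, since a context is then no longer described by a single gap.

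## Appendix A. Main proofs

### A.1 Known horizon: Proof of Theorem 1

By (1) and backward induction, $2\mathcal V_T(K)=J_T(0)$, where $J_0(s)=\|s\|_1$ and
$$J_{n+1}(s)=\max_x\min_{|p|\le1}\max_{y=\pm1}\big[J_n(s+ye_x)-py\big]=\max_x\frac{J_n(s+e_x)+J_n(s-e_x)}2 .$$
The second equality holds because $J_n$ is $1$-Lipschitz in $\ell_1$, by induction, so the value of $p$ that equalizes the two labels lies in $[-1,1]$.

For integers $a$ we have $\frac12(|a+1|+|a-1|)=|a|+\mathbb I[a=0]$. Hence $U_n=J_n-\|\cdot\|_1$ is determined by $U_0=0$ and
$$U_{n+1}(s)=\max_x\Big\{\mathbb I[s_x=0]+\frac{U_n(s+e_x)+U_n(s-e_x)}2\Big\}.\tag{4}$$
Call a schedule *greedy* if it always presents a context of smallest gap.

**Lemma 1.** *With fair labels, every greedy schedule started from $s$ has $U_n(s)$ expected ties in its first $n$ rounds.*

*Proof.* Under a greedy schedule, the multiset of gaps is a Markov chain whose law does not depend on the choice among equal gaps. So the expected number of ties is a well-defined function $\bar U_n(s)$. We check that it satisfies (4).

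For a context $x$ of smallest gap, the expression in braces, with $\bar U$ in place of $U$, equals $\bar U_{n+1}(s)$. Take any other $x$, and let $j=|s_x|\ge1$. Give each context its own sequence of fair labels. Let P be the following phase, which is almost surely finite: while some context other than $x$ has gap below $j$, present such a context with the smallest gap. Compare two schedules.

- Schedule A runs P, presents $x$ once, and continues greedily.
- Schedule B presents $x$ once, runs P, and continues greedily.

Schedule A is greedy throughout. Schedule B is greedy after its first round, because $x$ then has gap at least $j-1$, while P presents only gaps of at most $j-1$.

The two schedules reach the same state at the same time, and can be taken to agree afterwards. The round given to $x$ is not a tie, and each tie in P occurs one round earlier under A. Thus A has at least as many ties as B in the first $n+1$ rounds. Taking expectations shows that $\bar U_{n+1}(s)$ is at least the expression in braces. ∎

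Fair labels give $\mathbb EW_T=0$, so a greedy schedule forces expected regret $\mathcal V_T(K)$ on every forecaster. This is the first claim of the theorem.

We use one particular greedy schedule, the **staged schedule**. In stage $m=1,2,\dots$ it goes through $x=1,\dots,K$ in order, presenting each $x$ until its gap reaches $m$.

*Proof of (2).* Consider the run of context $j$ in stage $m+1$. The number of earlier rounds is a sum of $j-1$ copies of $\tau_{m+1}$ and $K-j+1$ copies of $\tau_m$, all independent. The gaps during the run are independent of this number.

The run has an $n$th round that is a tie with the probability $\pi$ that a walk goes from $m$ to $0$ in $n-1$ steps without touching $\pm(m+1)$. Reversing the path, $\pi$ is also the probability of going from $0$ to $m$ in this way. Such a path steps next to $m+1$ with probability $1/2$, and exit at $-(m+1)$ is symmetric. So $\pi=\Pr[\tau_{m+1}=n]$. Summing over $n$, $j$ and $m$ gives (2). ∎

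*Proof of (3).* Write $J_n=J_n(0)$, $\Sigma_m=\sum_{i=1}^{K+1}\tau_m^{(i)}$ and $g(n)=\sum_{m\ge1}\Pr[\Sigma_m\le n]$. The random sum in (2) lies between $\Sigma_m$ and $\Sigma_{m+1}$, so
$$Kg(n)\le J_n\le K(g(n)+1).\tag{5}$$

Let $H_n$ be the time at which a Brownian motion completes its $n$th successive displacement of size one. The increments of $H$ are i.i.d., with mean $1$, variance $2/3$ and $\mathbb Ee^{-\theta^2H_1/2}=1/\cosh\theta$. Take $H$ independent of the walks, and put $\nu=\max\{n:H_n\le T\}$.

The duration and the sign of a displacement are independent. Hence $H_{\Sigma_m}$ is distributed as a sum of $K+1$ independent Brownian exit times from $(-m,m)$. By scaling, this is the law of $m^2H_{K+1}$. Therefore
$$\mathbb Eg(\nu)=\sum_{m\ge1}\Pr[m^2H_{K+1}\le T]=\mathbb E\big\lfloor\sqrt{T/H_{K+1}}\big\rfloor .$$
Moreover,
$$K\,\mathbb EH_{K+1}^{-1/2}=K\sqrt{\frac2\pi}\int_0^\infty\frac{d\theta}{\cosh^{K+1}\theta}=\frac K{\sqrt2}\,\frac{\Gamma((K+1)/2)}{\Gamma(K/2+1)}=\mu_K .$$
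Together with (5), this gives $|\mathbb EJ_\nu-\mu_K\sqrt T|\le K$.

It remains to replace $\nu$ by $T$. Under the staged schedule, $J_n=\mathbb E\|S_n\|_1$ and $\mathbb E\|S_n-S_T\|_2^2=|n-T|$. So $|J_n-J_T|\le\sqrt{K|n-T|}$.

Brownian motion leaves an interval of length two in expected time at most one, so $\mathbb E[H_{\nu+1}-T]\le1$. Wald's identities then give $\mathbb E[\nu+1]\le T+1$ and $\mathbb E(H_{\nu+1}-\nu-1)^2\le\frac23(T+1)$. Hence
$$\mathbb E|\nu-T|\le2+\sqrt{2(T+1)/3}\le4\sqrt T .$$
By Jensen's inequality, $|\mathbb EJ_\nu-J_T|\le2\sqrt K\,T^{1/4}$. ∎

### A.2 The adversarial bounds: Theorem 2, part 1

**Lemma 2.** *Let $v>0$, or let $(v,u)=(0,0)$. Let $q$ be as in Definition 2.*

(a) *For $y=\pm1$, $\ \Phi(v+1,u+ye_x)\le\Phi(v,u)+b_Kqy$.*

(b) *$\Phi(v,u)\ge b_K(\|u\|_1-\gamma_K\sqrt v)$.*

(c) *The number $q$ has the sign of $u_x$. If $\|u\|_1\ge\gamma_K\sqrt{v+1}$ and $|u_x|\ge c_K\sqrt{v+1}$, then $|q|\ge1$.*

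*Proof.* (a) Passing from $(v,u)$ to $(v+1,u\pm e_x)$ and averaging over the sign multiplies the first term of the integrand by $e^{-\theta^2/2}\cosh\theta\le1$. The value at $y$ equals this average plus $b_Kqy$.

(b) We have $\prod_x\cosh(\theta u_x)=2^{-K}\sum_fe^{\theta\langle f,u\rangle}$, so $\Phi(1,\cdot)$ is convex. At $c_K\mathbf 1$ it vanishes and has gradient $b_K\mathbf 1$. It is also even in each coordinate, so $\Phi(1,u)\ge b_K(\|u\|_1-\gamma_K)$. Now use the scaling $\Phi(v,u)=\sqrt v\,\Phi(1,u/\sqrt v)$.

(c) Direct calculation gives
$$b_Kq=\int_0^\infty e^{-\theta^2(v+1)/2}\,\sinh\theta\,\tanh(\theta u_x)\prod_{x'}\cosh(\theta u_{x'})\,\frac{d\theta}{\theta^2},$$
which shows the sign. By convexity of $\ln\cosh$, the product is at least $\cosh^K(\theta\|u\|_1/K)$. Apply the two hypotheses and $\sinh\theta\ge\theta$, and substitute $\theta'=\theta\sqrt{v+1}$. The resulting lower bound for $b_K|q|$ is the integral that defines $b_K$. ∎

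**Lemma 3.** *After every round $t$, the state of ContextTreeReserve$(d)$ satisfies*
$$2R_{t,d}\le\gamma_K\sqrt v\qquad\text{and}\qquad\|u\|_1\le2\gamma_K\sqrt v+K .$$

*Proof.* We first show by induction that
$$W_t\ge\|r\|_1+\Phi(v,u)/b_K .$$
In a round with $r_x\ne0$, and in a deposit, both sides change by $p_tY_t$. In an update we have $qY_t<1$, so $p_tY_t=\max\{qY_t,-1\}\ge qY_t$, and Lemma 2(a) applies. Since $S_t=u+r$, Lemma 2(b) now gives
$$2R_{t,d}\le\|u\|_1+\|r\|_1-W_t\le\gamma_K\sqrt v .$$

For the second claim it suffices to show that
$$E(v,u):=\sum_x\big(|u_x|-c_K\sqrt v-1\big)_+\le\gamma_K\sqrt v .$$
This holds initially. Consider an update at $x$ from $(v,u)$ to $(v+1,u')$. If $|u'_x|<|u_x|$ or $|u_x|<c_K\sqrt{v+1}$, then $E$ does not increase. Otherwise $Y_t=\operatorname{sign}u_x$, and so $|q|=qY_t<1$. Lemma 2(c) then forces $\|u\|_1<\gamma_K\sqrt{v+1}$. Since $E(v+1,u')\le\|u\|_1$, the induction is complete. ∎

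As $v\le T$, Lemma 3 proves the first bound of part 1.

For the second, let $f$ be the best expert at time $T$. Then $v-\langle f,u\rangle$ is twice the number of updates in which $f$ errs. Hence
$$v\le\|u\|_1+2L_T^*\le2\gamma_K\sqrt v+K+2L_T^* .$$
We solve this quadratic inequality and use $\gamma_K\le\sqrt{2K}$ from Proposition 1, which is proved in Appendix C. The result is $\sqrt v\le\sqrt{2L_T^*}+(\sqrt2+\sqrt3)\sqrt K$. Multiplying by $\gamma_K/2$ proves the bound. ∎

### A.3 Exploiting stochasticity: Theorem 2, part 2

Let $\xi_t=f^*(X_t(d))Y_t$ and $\rho=(1-\alpha)/(1+\alpha)$. For integers $j$, put $h(j)=\frac12(1+\rho^{\max\{j,0\}})$. With $r$ the reserve after round $t$, define
$$Z_t=\prod_{\text{updates }s\le t}\frac1{1+\alpha\xi_s}\ \prod_{x=1}^Kh\big(f^*(x)r_x\big).$$

We claim that $Z$ is a supermartingale. Given the past and $X_t$, the probability that $\xi_t=1$ is at least $(1+\alpha)/2$. So both $\rho^{\xi_t}$ and $1/(1+\alpha\xi_t)$ have conditional mean at most one. There are three cases for the current context $x$.

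- If $f^*(x)r_x\le-1$, then $Z$ does not change.
- If $j=f^*(x)r_x\ge1$, then $h(j)$ becomes $\frac12(1+\rho^{j+\xi_t})$, whose conditional mean is at most $h(j)$.
- If $r_x=0$, then $Z$ is multiplied by at most $1/(1+\alpha\xi_t)$. For an update this is the definition. For a deposit it follows from $h(1)=1/(1+\alpha)$ and $h(-1)=h(0)=1$.

Put $\Lambda=\ln(1/\epsilon)$. Since $Z_0=1$, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\epsilon$, $\ln Z_t\le\Lambda$ for all $t$.

Write $\alpha=\tanh\zeta$, so that $1+\alpha\xi=e^{\zeta\xi}/\cosh\zeta$ for $\xi=\pm1$. Since $h\ge1/2$, on this event we always have
$$v\ln\cosh\zeta\le\zeta\langle f^*,u\rangle+K\ln2+\Lambda .$$
Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh\zeta\ge\zeta\alpha/2$ and $\zeta\ge\alpha$. Dividing by $\zeta$ and applying Lemma 3,
$$\frac{\alpha v}2\le2\gamma_K\sqrt v+K+\frac{K\ln2+\Lambda}\alpha .$$
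Thus $y=\alpha\sqrt v$ satisfies $y^2\le4\gamma_Ky+4K+2\Lambda$. Using $\gamma_K\le\sqrt{2K}$, we obtain $y\le2\sqrt{2K}+\sqrt{12K}+\sqrt{2\Lambda}$. By Lemma 3 again,
$$R_{t,d}\le\frac{\gamma_Ky}{2\alpha}\le\frac{(2+\sqrt6)K+\sqrt{K\Lambda}}\alpha .\qquad∎$$

### A.4 Ruling out smaller constants: Theorem 2, part 3

Use fair labels and the staged schedule. Let $\sigma_m$ be the last round of stage $m$. All gaps equal $m$ at time $\sigma_m$. Also $\sigma_m\ge m$ and $\mathbb E\sigma_m=Km^2$.

Fix $0<c<c_K$ and an integer $m_0$, and set
$$N=\min\{m\ge m_0:\ m\ge c\sqrt{\sigma_m}\}.$$

**Lemma 4.** *For all sufficiently large $m_0$, $N$ is almost surely finite and $\mathbb E\sqrt{\sigma_N}<\infty$.*

*Proof.* Choose $c'>c$ and $a\in(0,1)$ with $c'/a<c_K$. Choose $\theta_0>0$ such that $\cosh\theta\ge e^{a^2\theta^2/2}$ on $[0,\theta_0]$. Define
$$\Psi(t,m)=\int_0^{\theta_0}\Big(\frac{\cosh^K(\theta m)}{\cosh^t\theta}-1\Big)\frac{d\theta}{\theta^2}.$$
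The integrand of $\Phi$ is at least $-\theta^{-2}$. So whenever $0\le m\le c'\sqrt t$,
$$\Psi(t,m)\le\Phi(a^2t,c'\sqrt t\,\mathbf 1)+\frac1{\theta_0}=-\delta\sqrt t+\frac1{\theta_0},\qquad\delta:=-aF(c'/a)>0.\tag{6}$$

For each $\theta$, the process $(\cosh\theta)^{-t}\prod_x\cosh(\theta S_t(x))$ is a martingale with mean one, and it is bounded up to time $\sigma_n$. Let $N_n=\min\{N,n\}$ for $n>m_0$. Optional stopping and Fubini's theorem give
$$\mathbb E\Psi(\sigma_{N_n},N_n)=0.\tag{7}$$
Fubini's theorem applies because the integrand is at most $C_n+\sigma_n/2$ in absolute value, for a constant $C_n$.

Take $m_0$ so large that $cm/(m-1)\le c'$ for all $m>m_0$. On the event $\{N>m_0\}$, the stopping condition failed at stage $N_n-1$. Hence $N_n-1<c\sqrt{\sigma_{N_n}}$, and so $N_n\le c'\sqrt{\sigma_{N_n}}$. From (6) and (7),
$$\delta\,\mathbb E\big[\sqrt{\sigma_{N_n}}\,;\,N>m_0\big]\le\frac1{\theta_0}+\mathbb E|\Psi(\sigma_{m_0},m_0)| .$$
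The right side is finite and does not depend on $n$. Since $\sigma_n\ge n$, monotone convergence proves both claims. ∎

Write $\sigma=\sigma_N$. Davis's inequality [Dav70] states that there is a universal constant $C'$ such that every martingale $M$ started at zero satisfies
$$\mathbb E\sup_t|M_t|\le C'\,\mathbb E\Big(\sum_t(M_t-M_{t-1})^2\Big)^{1/2}.$$
The martingale $W$ has increments of size at most one. By Lemma 4, $\sup_t|W_{\min\{t,\sigma\}}|$ is therefore integrable, and dominated convergence gives $\mathbb EW_\sigma=0$.

Let $\hat f=\operatorname{sign}S_\sigma$. Flipping all labels of one context preserves the law of the data and leaves all gaps, and hence $\sigma$, unchanged. So $\hat f$ is uniform on $\mathcal F_d$ and independent of $\sigma$. The forecaster's guarantee holds on every sequence, so
$$Kc\sqrt\sigma-W_\sigma\le KN-W_\sigma=2R_\sigma(\hat f)\le\lambda_{\hat f}\sqrt\sigma+C .$$
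Taking expectations,
$$Kc\le2^{-K}\sum_f\lambda_f+\frac{C}{\mathbb E\sqrt\sigma}.$$
Since $\sigma\ge m_0$, the last term vanishes as $m_0\to\infty$. Letting $c$ increase to $c_K$ completes the proof. ∎

### A.5 Combining the orders: Proof of Theorem 3

The following aggregation bound is standard (compare [CMS07] and [MRSB18, Lemma 1]). We include its short proof.

**Lemma 5.** *The loss of ManyWorlds$(D)$ exceeds the loss of either of its algorithms of order $d$ by at most $\omega_d\sqrt{1+Q_T}$.*

*Proof.* Let $M_t(\eta)=-\eta^{-1}\ln\sum_i\pi_ie^{-\eta L_{t,i}}$. By the power mean inequality, $M_t$ is nonincreasing in $\eta$. Since $\eta_t\le1$ and $e^z\le1+z+z^2$ for $z\le1$,
$$\langle w_t,\ell_t\rangle\le M_t(\eta_t)-M_{t-1}(\eta_t)+\eta_t(Q_t-Q_{t-1}).$$
The rates $\eta_t$ are nonincreasing, so the differences of $M$ sum to at most
$$M_T(\eta_T)\le L_{T,i}+\ln(1/\pi_i)\sqrt{1+Q_T}.$$
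The remaining terms sum to at most $2\sqrt{Q_T}$, because $1+Q_{t-1}\ge Q_t$. Finally, the unnormalized prior weights sum to less than one, so $1/\pi_i\le2(d+1)(d+2)$. ∎

*Part 1.* Combine Lemma 5 with Theorem 2, using $Q_T\le T/4$ and $\sqrt{1+T/4}\le\frac32\sqrt T$.

*Part 2.* By (1), the regret of Follow-the-Context-Leader$(d)$ is half the number of ties. At a tie, the label agrees with $f^*$ with conditional probability at least $(1+\alpha)/2$. After that, the gap returns to zero with probability at most $\rho$, because $\rho^{f^*(x)S_t(x)}$ is a supermartingale. So each tie is the last one in its context with conditional probability at least $\frac{1+\alpha}2(1-\rho)=\alpha$. The expected regret of this algorithm is therefore at most $K/(2\alpha)$.

Now let $p_t$ be the prediction of ManyWorlds$(D)$. The variance in round $t$ is at most
$$\frac{1-p_t^2}4\le\frac{1-f^*(X_t(d))p_t}2 .$$
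Writing $\bar R=\mathbb ER_{T,d}$, we get
$$\bar R\ge\mathbb ER_T(f^*)=\mathbb E\sum_{t\le T}\frac{1-f^*(X_t(d))p_t}2\,\xi_t\ge\alpha\,\mathbb EQ_T .$$
Lemma 5 and Jensen's inequality give $\bar R\le K/(2\alpha)+\omega_d\sqrt{1+\bar R/\alpha}$. So $y=\sqrt{2\alpha\bar R+2}$ satisfies $y^2\le K+2+\sqrt2\,\omega_dy$. Since $\omega_d\ge2$,
$$y\le\sqrt{K+2}+\sqrt2\,\omega_d\le\sqrt K+2\omega_d,$$
which proves part 2.

*Part 3.* This is the usual Bayesian argument. Draw $f^*$ uniformly from $\mathcal F_d$. Let the contexts be i.i.d. uniform, and let each label agree with $f^*$ independently with probability $(1+\alpha)/2$.

The posterior mean of $Y_t$ has the sign of $S_{t-1}(X_t(d))$. Hence Follow-the-Context-Leader$(d)$ maximizes $\mathbb EW_T$ and minimizes $\mathbb ER_{T,d}$. A simple random walk with drift $\alpha$ visits zero $1/\alpha$ times on average, counting its start. So this minimum tends to $K/(2\alpha)$. The worst choice of $f^*$ is at least as bad as the average.

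*Part 4.* Suppose the guarantee holds for orders $h<d$. Apply Theorem 2, part 3, with $\lambda_f=\gamma_{2^h}$ for experts that depend only on the last $h$ bits, and $\lambda_f=\gamma_{2^d}$ for the others. By Proposition 1,
$$\gamma_{2^h}\le\sqrt{2^{h+1}}\le\sqrt{2^d}<\gamma_{2^d}.$$
The average of the $\lambda_f$ is then below $\gamma_{2^d}$, a contradiction. ∎

## Appendix B. Computing ContextTreeReserve$(d)$

Define
$$\varphi(z)=z\int_0^ze^{s^2/2}\,ds-e^{z^2/2}=-1+\sum_{n\ge0}\frac{z^{2n+2}}{2^n\,n!\,(2n+1)(2n+2)}.$$
Then
$$\int_0^\infty\big(e^{-\theta^2/2}\cosh(\theta z)-1\big)\frac{d\theta}{\theta^2}=\sqrt{\pi/2}\;\varphi(z),$$
because both sides are even, agree at zero, and have second derivative $\sqrt{\pi/2}\,e^{z^2/2}$. Consequently, for $f$ uniform on $\mathcal F_d$,
$$\Phi(v,u)=\sqrt{\pi v/2}\ \mathbb E_f\,\varphi\big(\langle f,u\rangle/\sqrt v\big).$$
In particular, $\gamma_K$ is the positive solution of
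$$\sum_{j=0}^K\binom Kj\varphi\big(\gamma(1-2j/K)\big)=0 .$$

The law of $\langle f,u\rangle$ has at most $\|u\|_1+1$ atoms and is obtained by $K$ convolutions with two-point laws. A round therefore takes $O(K(\|u\|_1+1))$ arithmetic operations and $O(\|u\|_1+1)$ evaluations of $\varphi$. By Lemma 3, $\|u\|_1=O(\sqrt{Kt}+K)$. The $2^K$ experts are never enumerated.

## Appendix C. Supplementary calculus: Proof of Proposition 1

Since $\cosh z<e^{z^2/2}$ for $z\ne0$, we have $F(K^{-1/2})<0$. Since $\cosh^K(c\theta)\ge1+Kc^2\theta^2/2$, we have $F(c)\ge\sqrt{\pi/2}\,(Kc^2/2-1)$. Together these give $\sqrt K<\gamma_K\le\sqrt{2K}$.

The function $G$ is continuous and strictly increasing, with $G(0)<0$ and $G(a)\to\infty$. So it has a unique zero $\kappa$, and $\kappa>0$.

Fix $a>0$, put $c=(\sqrt K+a)/K$, and substitute $z=cK^{1/4}\theta$. This gives
$$\frac{F(c)}{cK^{1/4}}=\int_0^\infty\Big(e^{a_Kz^2-K\psi(zK^{-1/4})}-1\Big)\frac{dz}{z^2},$$
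where
$$\psi(y)=\frac{y^2}2-\ln\cosh y,\qquad a_K=\frac{\sqrt K}2\Big(1-\big(1+a/\sqrt K\big)^{-2}\Big).$$
Here $0\le a_K\le a$ and $a_K\to a$. Also $\psi(y)\sim y^4/12$ as $y\to0$, and there is an absolute constant $\delta_0>0$ with
$$\delta_0\min\{y^4,y^2\}\le\psi(y)\le y^4/12 .$$

The exponent therefore converges to $az^2-z^4/12$ and lies between $-z^4/12$ and $az^2$. Once $\delta_0\sqrt K\ge a$, it is also at most $a^2/(4\delta_0)$. So the integrand is dominated by a constant multiple of $\min\{1,z^{-2}\}$, and the integral converges to $G(a)$.

For $a>\kappa$, it follows that $F(c)>0$, and hence $\gamma_K<\sqrt K+a$, for all large $K$. For $0<a<\kappa$, it follows in the same way that $\gamma_K>\sqrt K+a$ for all large $K$. Thus $\gamma_K-\sqrt K\to\kappa$. ∎
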